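\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\br}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Lower Complexity Bounds for the Proximal L-BFGS Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scheinberg and Tang proved an $O(1/k)$ rate for proximal quasi-Newton methods and proposed an implementation based on limited memory BFGS matrices. Their analysis uses only eigenvalue bounds, which leaves open whether these matrices yield a better rate. We show that they do not, even when the smooth term is quadratic. For every memory size $m\ge2$ and all large $N$, we construct a problem on which the error after $N$ iterations is at least one twentieth of the classical upper bound for the proximal gradient method. This happens although all subproblems are solved exactly and every unit step is an exact line search step. We also prove lower bounds for the Lasso, in terms of both iterations and coordinate descent steps. Two of them hold even when the columns in the working set are orthonormal.
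\end{abstract}

\section{Introduction}
We consider the composite problem
\begin{equation}\label{P}
\min_x\ F(x)\equiv f(x)+g(x),
\end{equation}
where $f$ and $g$ are convex and $\nabla f$ has Lipschitz constant $L$. Throughout, $F^*$ is the optimal value and $D$ is the diameter of the level set $\{x:F(x)\le F(x^0)\}$. A lower bound in terms of $D$ implies the same bound in terms of $\|x^0-x^*\|$.

Scheinberg and Tang \cite{ST} showed that proximal quasi-Newton methods solve \eqref{P} at the rate $O(1/k)$, also when randomized coordinate descent is used for the subproblems. For arbitrary bounded Hessian approximations this rate is clearly tight, because the proximal gradient method is a special case. We ask whether it is tight for the algorithm that \cite{ST} actually recommends, called LHAC. Its main ingredients are the following.
\begin{itemize}
\item The Hessian approximation is an L-BFGS matrix. It starts from $\gamma_kI$ with $\gamma_k=t^\top t/t^\top s$, where $s$ is the last step and $t$ is the corresponding change of $\nabla f$.
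\item A trial point that fails a sufficient decrease test is recomputed with a multiple of $\gamma_kI$ added to the matrix.
\item For $g=\lambda\|\cdot\|_1$, subproblems are restricted to a working set and solved by coordinate descent.
\end{itemize}

There are two reasons to expect more from this algorithm than its analysis gives. First, if $g=0$ and $f$ is quadratic, L-BFGS with exact line search is the conjugate gradient method \cite{Noc}, whose rate is $O(LD^2/k^2)$. Second, secant pairs measure curvature along the steps that are actually taken. On a sparse problem one may therefore hope to replace $L$ by the curvature on the working set, which can be far smaller.

Our three main results show that both expectations fail.
\begin{enumerate}
\item For each memory $m\ge2$ and all large $N$, there are a quadratic $f$ and a polyhedral $g$ for which
\[
F(x^N)-F^*\ge \frac{LD^2}{40N}
\]
(Theorem \ref{th:main}). The proximal gradient method guarantees $LD^2/(2N)$ \cite{BT}, so no fixed memory gains more than a factor of $20$ in the worst case. The subproblems are solved exactly, no trial point is rejected, and an Armijo or exact line search gives the same iterates.
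\item With the backtracking rule of LHAC, a bound $\Omega(LD^2/N)$ already holds for a Lasso problem in three variables, for every memory size including unlimited memory (Theorem \ref{th:three}).
\item There are Lasso problems with unit-norm columns, in which all columns that ever enter the working set are orthonormal, and on which reducing the error by a constant factor takes $\Omega(\sqrt L)$ exactly solved subproblems, whatever the memory (Theorem \ref{th:sqrt}). On problems of the same kind, coordinate descent needs a total of $\Omega(L)$ passes, whatever the order of the coordinates (Theorem \ref{th:cd}).
\end{enumerate}
All the examples rest on one observation. Coordinates that $g$ holds at zero contribute to $t^\top t$ but not to $t^\top s$. They can therefore dictate $\gamma_k$ without ever moving.

We now relate these results to earlier work. The upper bounds of \cite{ST} were extended by Ghanbari and Scheinberg \cite{GS} and sharpened by Lee and Wright \cite{LW}. These analyses also treat the matrices through their eigenvalues. The only lower bound we know of that applies to the proximal L-BFGS iteration on this class is the general $\Omega(LD^2/k^2)$ bound for first-order methods \cite{Nes}.

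The closest examples concern other settings. Crowder and Wolfe \cite{CW} showed that conjugate gradients may converge only linearly on a quadratic if the first direction is not the gradient. Our examples start from an empty memory, and it is the regularizer that spoils conjugacy. Powell \cite{Pow} studied BFGS and DFP with unit steps and a badly scaled initial matrix. In our examples the standard scaling rule reproduces the bad scale at every iteration. Asl and Overton \cite{AO} showed that scaled L-BFGS can fail when it is applied directly to a nonsmooth function, whereas here it sees only a quadratic.

We also borrow two ideas. Prescribing a trajectory and then fitting a convex function to it is standard in worst-case analysis \cite{THG}. Crisci, Ruggiero and Zanni \cite{CRZ} noticed the effect of active bounds on the same ratio, used as a Barzilai--Borwein step size in gradient projection. The repair in Remark \ref{rem:fix} follows their work.

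The rest of the paper is arranged as follows. Section \ref{sec:alg} states the algorithm and Section \ref{sec:basic} collects preliminary facts. Section \ref{sec:sub} proves the $\Omega(1/N)$ bounds. Section \ref{sec:orth} treats orthonormal working sets, first with exact solves and then with coordinate descent.

\section{Basic algorithmic framework}\label{sec:alg}
As in \cite{ST}, the model of $F$ around $x$ is
\[
Q(H,y,x)=f(x)+\ip{\nabla f(x)}{y-x}+\tfrac12\ip{y-x}{H(y-x)}+g(y).
\]
Let $s_k=x^{k+1}-x^k$ and $t_k=\nabla f(x^{k+1})-\nabla f(x^k)$. In all our examples $t_k^\top s_k>0$ whenever $s_k\ne0$, so every nonzero step is stored. For $k\ge1$ let $\gamma_k=t^\top t/t^\top s$, computed from the latest stored pair. The matrix $G_k\succ0$ is obtained from $\gamma_kI$ by applying
\begin{equation}\label{bfgs}
G\ \leftarrow\ G-\frac{Gss^\top G}{s^\top Gs}+\frac{tt^\top}{t^\top s}
\end{equation}
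to the last $m$ stored pairs, oldest first, or to all pairs if there are fewer. While no pair is stored, $G_k=\gamma_0I$.

\begin{algo}[Proximal L-BFGS]\label{alg}
Choose $x^0$, $\gamma_0>0$ and $0<\rho\le1$. For $k=0,1,\dots$, repeat the following for $i=0,1,\dots$
\begin{enumerate}
\item Set $H=G_k+(2^i-1)\gamma_kI$ and $p=\arg\min_yQ(H,y,x^k)$.
\item If $F(p)-F(x^k)\le\rho\,(Q(H,p,x^k)-F(x^k))$, set $x^{k+1}=p$ and go to the next $k$.
\end{enumerate}
When $g=\lambda\|\cdot\|_1$, only the coordinates in the working set
$\{j: x^k_j\ne0\text{ or }|\nabla_jf(x^k)|>\lambda\}$ may change in step 1.
\end{algo}

This is the method of \cite[Section 6]{ST} with exact subproblem solutions. Inexact solutions are considered in Section \ref{sec:cd}. The first trial matrix is $G_k$ itself, so nothing limits the length of a step in advance.

Multiplying $F$ and $\gamma_0$ by the same constant does not change the iterates. We may therefore prescribe $\gamma_0$ in each example, since any other value is covered by rescaling $F$.

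\section{Basic results and preliminary analysis}\label{sec:basic}
The first lemma says that the coordinates which do not move affect the others only through $\gamma_k$.

\begin{lemma}\label{lem:block}
Suppose that all stored steps are supported on a set $S$ of coordinates. Then the $S\times S$ block of $G_k$ is obtained by applying \eqref{bfgs} to $\gamma_kI$ with the pairs $(s_S,t_S)$.
\end{lemma}
\begin{proof}
For such a step, $(Gs)_S=G_{SS}s_S$, $s^\top Gs=s_S^\top G_{SS}s_S$ and $t^\top s=t_S^\top s_S$.
\end{proof}

For comparison we record the upper bound, in essentially the form given in \cite{LW}. It needs neither a lower eigenvalue bound nor a Lipschitz constant for $g$.

\begin{lemma}\label{lem:upper}
Let $\gamma_0\le L$, $M=(m+4)L$ and $\Delta_k=F(x^k)-F^*$. Then
\[
\Delta_{k+1}\le\Delta_k-\frac\rho2\min\Big\{\Delta_k,\frac{\Delta_k^2}{MD^2}\Big\}.
\]
\end{lemma}
\begin{proof}
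Convexity and smoothness give $t^\top t\le L\,t^\top s$. Hence $\gamma_k\le L$ and $\|G_k\|\le(m+1)L$. A shift of at least $L$ is always accepted, so the accepted shift is at most $3L$ and $H\preceq MI$. The minimizer of $Q(MI,\cdot,x^k)$ changes only coordinates of the working set. Therefore $Q(H,p,x^k)\le Q(MI,y,x^k)$ for every $y$. For $y=x^k+\alpha(x^*-x^k)$ with $\alpha\in[0,1]$, the right side is at most $F(x^k)-\alpha\Delta_k+\alpha^2MD^2/2$. It remains to optimize over $\alpha$.
\end{proof}

Thus $\Delta_k=O(mLD^2/(\rho k))$ after an initial linear phase.

\section{Analysis of the sublinear rate}\label{sec:sub}
\subsection{The case of unit steps}
Suppose that $f$ has very little curvature along the steps, while $\gamma_k$ is large. Then $s^\top G_ks$ is close to $\gamma_k$ times the squared distance from $s$ to the span of the last $m$ steps. The method minimizes over this span and adds a short orthogonal correction. To slow it down we need a path that advances steadily, although its last $m$ steps never span a descent direction.

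The next lemma constructs such a path, together with vectors $r_k$ that will serve as negative subgradients. For $m=2$ the path eventually winds around an octagonal prism.

\begin{lemma}\label{lem:path}
For every $m\ge2$ there are a Euclidean space $X$ of dimension $m+1$, vectors $y_k,r_k\in X$ and numbers $\psi_k$, $k\ge0$, with the following properties. Write $d_k=y_{k+1}-y_k$.
\begin{enumerate}
\item[(a)] $\ip{r_k}{d_k}>0$, and $\ip{r_k}{d_j}=0$ for $\max\{0,k-m\}\le j<k$.
\item[(b)] $\psi_j+\ip{r_k}{y_j}\ge\psi_{k+1}+\ip{r_k}{y_{k+1}}$ for all $j$ and $k$.
\item[(c)] $r_0,\dots,r_m$ are mutually orthogonal.
\item[(d)] $\|r_k\|^2\le2\ip{r_k}{d_k}$ for all $k$.
\item[(e)] $\psi_k=-k$ for $k>m$, and $y_k-ke$ is bounded for some $e$ with $\|e\|^2=1.1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first define the $r_k$ as linear functionals and choose the inner product at the end.

\emph{A periodic path.} Let $P=m+2\ge4$. Choose an odd multiple $\omega$ of $\pi/P$ in $(\pi/2,\pi)$ and put $\theta=1-1/(1-\cos\omega)\in(0,\frac12)$. Let $V$ be the space of real sequences $a:\mathbb Z\to\br$ with
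\[
a(j+P)=-a(j)\quad\text{for all }j,\qquad \sum_{j=0}^{P-1}a(j)\exp(\mathrm ij\omega)=0 .
\]
Since $\sin\omega\ne0$, the second condition gives two independent real equations, so $\dim V=m$. Since $\exp(\mathrm iP\omega)=-1$, the space $V$ is invariant under shifts. Define $b$ by
\[
(b(0),\dots,b(P-1))=(\theta,1,\dots,1,\theta),\qquad b(j+P)=-b(j).
\]
With $\zeta=\exp(\mathrm i\omega)$ we have $\sum_{j=0}^{P-1}b(j)\zeta^j=2/(1-\zeta)-(1-\theta)(1-\bar\zeta)=0$, so $b\in V$. Moreover $b(-l)=-b(l-1)$ for all $l$, and all partial sums $b(0)+\dots+b(l)$ are nonnegative.

Let $e$ be the constant sequence $1$ and let $X=V\oplus\br e$. Let $r_k$ be evaluation at $k$, and set
\[
d_k=e-b(\cdot-k),\qquad y_0=0,\qquad \psi_k=-k .
\]
Then $\ip{r_k}{d_j}=1-b(k-j)$, which gives (a) with $\ip{r_k}{d_k}=1-\theta$. The difference between the two sides of (b) is $\sum_{l=0}^{k-j}b(l)$ if $j\le k$, and $-\sum_{l=1}^{j-k-1}b(-l)$ if $j>k$. Both are nonnegative. Finally, $\ip{r_k}{e}=1$, and both $r_k$ and $y_k-ke$ have period $2P$.

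\emph{The first steps.} We now modify the beginning of the path. By (a), the matrix $[\ip{r_k}{d_j}]_{k,j=0}^m$ is triangular and nonsingular. Hence the functionals $q_k=r_k-r_m$, $0\le k<m$, form a basis of the functionals that vanish on $e$. They satisfy
\begin{equation}\label{qd}
\ip{q_k}{d_j}=0\ \ (j<k),\qquad \ip{q_k}{d_k}=1-\theta,\qquad \ip{q_k}{d_{k+1}}\ge2\theta>0 .
\end{equation}
Fix a number $R\ge10m$, specified below. For $k=m,m-1,\dots,0$, in this order, make the following three changes.
\begin{enumerate}
\item[(i)] If $k<m$, replace $r_k$ by $r_m+R_kq_k$. Take $R_k\ge R$ so large that (b) holds for this $k$ and all $j>k$.
\item[(ii)] Multiply $d_k$ by a factor at least $1$, keeping $y_{k+1}$ fixed and moving $y_k$. If $k\ge1$, take the factor so large that $\ip{q_{k-1}}{y_j-y_k}\ge1$ for all $j>k$.
\item[(iii)] Increase $\psi_k$ until $\psi_k+\ip{r_i}{y_k}\ge\psi_{i+1}+\ip{r_i}{y_{i+1}}$ for all $i\ge k$.
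\end{enumerate}
By periodicity, each requirement involves only finitely many distinct inequalities. Change (ii) is possible by the last relation in \eqref{qd}. Change (i) is possible because (ii) has been carried out at index $k+1$.

At the end, (b) holds for all pairs. Property (a) is preserved, by \eqref{qd} and because $\ip{r_m}{d_j}=0$ for $j<m$. We still have $\ip{r_k}{e}=1$ for all $k$, and now $\ip{r_k}{d_k}\ge R(1-\theta)$ for $k<m$.

\emph{The inner product.} Declare the new functionals $r_0,\dots,r_m$ to be orthogonal, with $\|r_m\|=1$ and $\|r_k\|^2=10m$ for $k<m$. Identify $X$ with its dual. Then (c) holds, and
\[
\|e\|^2=\sum_{k=0}^m\frac{\ip{r_k}{e}^2}{\|r_k\|^2}=1.1,
\]
which gives (e). For $k\le m$, property (d) follows from $R\ge10m$ and $1-\theta>\frac12$.

For $k>m$, the difference $r_k-r_m$ is one of finitely many linear combinations of the $q_i$, with coefficients depending only on $m$ and $\omega$. Also $\|q_i\|=\|r_i-r_m\|/R_i\le\sqrt{10m+1}/R$. So if $R$ was chosen large enough, then $\|r_k\|^2\le2(1-\theta)$ for all $k>m$, which is (d).
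\end{proof}

We next show that Algorithm \ref{alg} can be made to follow this path.

\begin{theorem}\label{th:main}
For every $m\ge2$ there is $N_0$ with the following property. For every $N\ge N_0$ and $\gamma_0>0$, there are a convex quadratic $f$ and a finite, convex, piecewise linear $g$ on $\br^{4N}$, and a nonoptimal point $x^0$, such that Algorithm \ref{alg} with any $\rho\in(0,1]$ satisfies
\[
F(x^N)-F^*\ \ge\ \frac{LD^2}{40N}.
\]
In each of the first $N$ iterations the first trial point is accepted, and it minimizes $F$ on the ray $\{x^k+\alpha s_k:\alpha\ge0\}$.
\end{theorem}
\begin{proof}
Take the sequences of Lemma \ref{lem:path} and let $N>m$. By (a), and by (b) with $j=k$, the sequence $\psi_k$ is strictly decreasing. For $0\le j\le2N$ and $0\le k<N$ put
\[
v_j=\tfrac12(\psi_j+2N)^2,\qquad \kappa_k=\psi_{k+1}+2N>0,\qquad
\hat\gamma_k=\frac{\kappa_k\|r_k\|^2}{\ip{r_k}{d_k}} .
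\]
Set $\hat\gamma_k=\hat\gamma_0$ for $k\ge N$, and take $\gamma_0=\hat\gamma_0$. Since
$v_j-v_{k+1}=\kappa_k(\psi_j-\psi_{k+1})+\frac12(\psi_j-\psi_{k+1})^2$,
property (b) gives
\begin{equation}\label{strict}
v_j+\ip{\kappa_kr_k}{y_j}>v_{k+1}+\ip{\kappa_kr_k}{y_{k+1}}\qquad(j\ne k+1).
\end{equation}

Let $J_k=\{j:\max\{0,k-m\}\le j<k\}$. By (a), any $m+1$ consecutive vectors $d_j$ are linearly independent. We claim that the component of $d_k$ orthogonal to $\spn\{d_j:j\in J_k\}$ is a multiple of $r_k$. For $k\ge m$ this holds because the span is $r_k^\perp$. For $k<m$, properties (a) and (c) give $d_j\in\spn\{r_0,\dots,r_j\}$ for $j\le k$, so the span is $\spn\{r_0,\dots,r_{k-1}\}$ and the claim follows again. By the definition of $\hat\gamma_k$, this component equals $\kappa_kr_k/\hat\gamma_k$.

\emph{Lifting the path to a simplex.} Let $e_j$ denote coordinate vectors, indexed from $0$. For $\tau>0$ define
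\[
p_j=(y_j-y_{2N},\ \tau(e_j-e_{2N}))\in X\times\br^{2N+1},\qquad 0\le j\le2N .
\]
These points are the vertices of a simplex in their $2N$-dimensional span $Y$, and $p_{2N}=0$. The steps $\tilde d_j=p_{j+1}-p_j$ form a basis of $Y$. Let $\Pi_k$ be the orthogonal projector in $Y$ onto the complement of $\spn\{\tilde d_j:j\in J_k\}$.

By the claim, $\hat\gamma_k\Pi_k\tilde d_k\to(\kappa_kr_k,0)$ as $\tau\to0$. In view of \eqref{strict}, we can fix $\tau\le1$ so that, for all $k<N$,
\begin{equation}\label{strict2}
v_j+\ip{\hat\gamma_k\Pi_k\tilde d_k}{p_j}>v_{k+1}+\ip{\hat\gamma_k\Pi_k\tilde d_k}{p_{k+1}}\qquad(j\ne k+1).
\end{equation}

\emph{The smooth term.} The variable is $x=(u,z)\in Y\times\br^{2N}$. Define linear maps $C$ and $E$ by $C\tilde d_j=e_j$ and $Ee_j=\hat\gamma_{j+1}^{1/2}e_j$ for $0\le j<2N$. For $\delta>0$ let
\[
f(u,z)=\tfrac12\|\delta Cu+Ez\|^2 .
\]
We compute the matrices generated by the points $x^j=(p_j,0)$. Here $s_j=(\tilde d_j,0)$ and $t_j=(\delta^2C^\top e_j,\ \delta\hat\gamma_{j+1}^{1/2}e_j)$. Hence
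\[
t_j^\top s_j=\delta^2,\qquad \gamma_{j+1}=\hat\gamma_{j+1}+\delta^2\|C^\top e_j\|^2 .
\]
Let $\delta\to0$. Then $t_jt_j^\top/t_j^\top s_j\to\diag(0,\hat\gamma_{j+1}e_je_j^\top)$.

Consider the updates that produce $G_k$. Suppose that the current matrix tends to $\diag(\hat\gamma_k\Pi,Z)$, where $\Pi$ projects onto the complement of the steps processed so far. The next step satisfies $\Pi\tilde d_j\ne0$, so $s_j^\top Gs_j$ has a positive limit. In the limit, \eqref{bfgs} keeps the block diagonal form and replaces $\Pi$ by $\Pi-\Pi\tilde d_j\tilde d_j^\top\Pi/\|\Pi\tilde d_j\|^2$. By induction, $G_k\to\diag(\hat\gamma_k\Pi_k,Z_k)$ for some $Z_k$. Since $\nabla f(x^k)\to0$, we obtain
\[
(w_k,w_k'):=\nabla f(x^k)+G_ks_k\ \longrightarrow\ (\hat\gamma_k\Pi_k\tilde d_k,\,0).
\]
Put $c_{kj}=v_j+\ip{w_k}{p_j}$. Using \eqref{strict2}, fix $\delta$ so small that for all $k<N$
\begin{equation}\label{delta}
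c_{kj}>c_{k,k+1}\ \ (j\ne k+1),\qquad s_k^\top G_ks_k\ge\delta^2,\qquad L\le1+\max_j\hat\gamma_j .
\end{equation}

\emph{The regularizer.} Let $\beta_0(u),\dots,\beta_{2N}(u)$ be the barycentric coordinates of $u$ with respect to $p_0,\dots,p_{2N}$. Write $\beta^-=\max\{0,-\beta\}$. For large $\Lambda$ define
\[
g(u,z)=\sum_j\big(v_j\beta_j(u)+\Lambda\beta_j(u)^-\big)+\Lambda\|z\|_1 .
\]
Then
\[
g(u,z)+\ip{w_k}{u}+\ip{w_k'}{z}-c_{k,k+1}
=\sum_j\big((c_{kj}-c_{k,k+1})\beta_j+\Lambda\beta_j^-\big)+\Lambda\|z\|_1+\ip{w'_k}{z}.
\]
By \eqref{delta}, for large $\Lambda$ the right side is nonnegative, and it vanishes at $x^{k+1}$. Thus $-\nabla f(x^k)-G_ks_k\in\partial g(x^{k+1})$. As $G_k\succ0$, the point $x^{k+1}$ is the unique minimizer of $Q(G_k,\cdot,x^k)$. Moreover,
\[
F(x^{k+1})-Q(G_k,x^{k+1},x^k)=\tfrac12(\delta^2-s_k^\top G_ks_k)\le0,
\]
so this point is accepted. By induction, Algorithm \ref{alg} started at $x^0$ produces $x^1,\dots,x^N$.

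On the ray $x^k+\alpha s_k$, the function $g$ has slope $v_{k+1}-v_k<0$ for $0<\alpha<1$ and slope $v_{k+1}-v_k+\Lambda>0$ for $\alpha>1$. The slope of $f$ at $\alpha=1$ is $\delta^2\ip{Cp_{k+1}}{e_k}=0$, because $Cp_{k+1}=-\sum_{j>k}e_j$. Hence $\alpha=1$ is the exact minimizer.

\emph{The constants.} We have $g\ge(\Lambda-v_0)\sum_j\beta_j^-+\Lambda\|z\|_1$ and $F(0)=0$. So $F^*=0$ for $\Lambda>v_0$, and
\[
F(x^N)-F^*\ge v_N=N^2/2 .
\]
The same inequality shows that, for large $\Lambda$, the level set lies within distance $1$ of the convex hull of the points $(p_j,0)$. By (e), $D\le2\sqrt{1.1}\,N+O(1)$. By (d) and \eqref{delta}, $L\le4N+O(1)$. Both $O(1)$ terms depend only on the sequences of Lemma \ref{lem:path}. Hence $LD^2\le17.6N^3+O(N^2)\le20N^3$ for all large $N$, and the bound follows.
\end{proof}

\begin{remark}
By Lemma \ref{lem:upper}, the worst-case error for fixed $m\ge2$ and $\rho$ is of order exactly $LD^2/N$, apart from the initial linear phase. Theorem \ref{th:main} also covers the line search variant LHAC-L of \cite{ST}. Indeed, the Armijo test accepts the unit step once $\delta$ is small. We make no claim about the size of $N_0$.
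\end{remark}

\subsection{The Lasso with backtracking}
The regularizer above was built for the purpose. For $g=\lambda\|\cdot\|_1$, a simpler mechanism gives the same rate: the quasi-Newton step can be rejected at every iteration, and the next trial step is already short. Recall that every quadratic with a positive definite Hessian is a least squares function plus a constant.

\begin{theorem}\label{th:three}
For every $N\ge1$ and $\gamma_0>0$ there are a Lasso problem in $\br^3$ and a nonoptimal $x^0$ such that Algorithm \ref{alg}, with any $1\le m\le\infty$ and $\rho\in(0,1]$, satisfies $F(x^N)-F^*\ge LD^2/(3000N)$.
\end{theorem}
\begin{proof}
Let $\gamma=\gamma_0=\lambda=4N$. Take the orthonormal vectors $a=(\sqrt\gamma,1)/\sqrt{1+\gamma}$ and $a'=(-1,\sqrt\gamma)/\sqrt{1+\gamma}$, and introduce coordinates $\alpha,\eta$ by
\[
(x_1,x_2)=\Big(2,\ \frac{-1}{2\sqrt{1+\gamma}}\Big)+\alpha a+\frac{\eta}{\sqrt\gamma}\,a' .
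\]
Then $x_2=(\alpha+\eta-\frac12)/\sqrt{1+\gamma}$, and $x_1>0$ at all iterates and trial points below. Let
\[
f(x)=\tfrac12\big(\alpha+\sqrt{\gamma-1}\,x_3\big)^2+8\eta^2+\tfrac12x_3^2-\lambda(x_1+x_2).
\]
Its Hessian is positive definite and $L=16\gamma$. On $\{x_1,x_2\ge0,\ x_3=0\}$ we have $F=\frac12\alpha^2+8\eta^2$.

Start from $(\alpha,\eta,x_3)=(1,0,0)$. We claim that for $k\le N$ the iterate is $(\alpha_k,0,0)$ with $1-k/\gamma\le\alpha_k\le1$. At such a point $|\nabla_3f|\le\lambda$, so $x_3$ is outside the working set. The first step gives $\alpha_1=1-1/\gamma$ and is accepted.

For $k\ge1$, all stored pairs are multiples of $s=(a,0)$, $t=(a,\sqrt{\gamma-1})$. Hence $\gamma_k=\gamma$, and by Lemma \ref{lem:block} the working block of $G_k$ is $aa^\top+\gamma a'a'^\top$. The first model is therefore
\[
\tfrac12\alpha^2+\tfrac12\eta^2+2\lambda(x_1^-+x_2^-).
\]
Its minimizer is $\alpha=\eta=\frac14$. There $F=\frac{17}{32}>\frac12\ge F(x^k)$, so this trial point is rejected.

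The second model adds $\frac\gamma2(\alpha-\alpha_k)^2+\frac12\eta^2$. Its minimizer is $\eta=0$, $\alpha=\gamma\alpha_k/(1+\gamma)\ge1-(k+1)/\gamma\ge\frac34$. At that point $F\le Q$, so it is accepted. This proves the claim.

The point $(\alpha,\eta,x_3)=(\frac12,0,0)$ shows that $F^*\le\frac18$. Thus $F(x^N)-F^*\ge\frac9{32}-\frac18=\frac5{32}$. On the level set $|x_3|\le1/(2\gamma)$, $|\alpha|\le\frac54$ and $|\eta|\le\frac14$, which gives $D^2\le7$. Hence $LD^2/N\le448$, and $448/3000<5/32$.
\end{proof}

\section{Analysis for orthonormal working sets}\label{sec:orth}
We now show that $L$ cannot be replaced by the curvature on the working set. Fix integers $n\ge4$ and $K\ge1$, and set $\gamma=\gamma_0=1+K/4$ and $\lambda=n^2$. Let $\{e_i,e_{ij}:1\le i\le n,\ 1\le j\le K\}$ be orthonormal. For $c\in\br^n$ consider the Lasso problem in $x=(u,z)$ with
\begin{equation}\label{design}
f(u,z)=\frac12\Big\|\sum_iu_ie_i+\sum_{i,j}z_{ij}\Big(\tfrac12e_i+\tfrac{\sqrt3}2e_{ij}\Big)-\sum_i(c_i+\lambda)e_i\Big\|^2 .
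\end{equation}
All columns have unit norm, and the columns of $u$ are orthonormal. The Hessian has $n$ equal diagonal blocks. Each is a rank-one matrix of norm $\gamma$ plus a diagonal matrix with entries $0$ and $\frac34$. Hence $\gamma\le L\le\gamma+1$. Up to an additive constant, $F(u,0)$ equals
\[
\Phi(u)=\tfrac12\|u-c\|^2+2\lambda\sum_iu_i^- .
\]

\begin{lemma}\label{lem:orth}
Let $z^0=0$, $u^0\ge0$ and $\|u^0-c\|^2=n$. Run Algorithm \ref{alg} on \eqref{design} with any subproblem solver that does not increase the model. Let $B_k$ be the $u$-block of $G_k$. Then for all $k$:
\begin{enumerate}
\item[(i)] $z^k=0$ and $\gamma_k=\gamma$;
\item[(ii)] $I\preceq B_k\preceq\gamma I$, and $B_kv=\gamma v$ for every $v$ orthogonal to the stored steps;
\item[(iii)] the first trial point is accepted, and $F(x^{k+1})\le Q(G_k,x^{k+1},x^k)$.
\end{enumerate}
The solution also has $z=0$, and $F(x^0)-F^*\le n/2$.
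\end{lemma}
\begin{proof}
If $\Phi(u)\le n/2$, then
\[
|\nabla_{z_{ij}}f(u,0)|=\tfrac12|u_i-c_i-\lambda|\le\tfrac12(\sqrt n+\lambda)<\lambda .
\]
Applied at the minimizer of $\Phi$, this proves the last statement. Applied at the iterates, it shows that $z$ stays outside the working set as long as $F$ does not increase.

A step $s$ in $u$ gives $t_u=s$ and $\|t\|^2=\gamma\|s\|^2$, which proves (i). By Lemma \ref{lem:block} and the inverse form of \eqref{bfgs}, each update replaces $B^{-1}$ by $\Pi B^{-1}\Pi+(I-\Pi)$, where $\Pi=I-ss^\top/s^\top s$. Starting from $\gamma^{-1}I$, this gives (ii). Since the $u$-block of $\nabla^2f$ is $I\preceq B_k$, statement (iii) follows, and the induction continues.
\end{proof}

\subsection{The exact case}
In the next example the coordinates reach zero one after another. A long step would have to move them differently, and the memory contains no direction that does so.

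\begin{theorem}\label{th:sqrt}
Let $n=2h$ with $h\ge\sqrt\gamma$. Let $u_i^0=i/h$ for $i\le h$, let $u_i^0=n$ for $i>h$, and set $z^0=0$ and $c=u^0-\one$. For every $1\le m\le\infty$, Algorithm \ref{alg} satisfies
\[
F(x^N)-F^*\ge\tfrac18\,(F(x^0)-F^*)\qquad\text{for all }N\le\sqrt\gamma/16 .
\]
\end{theorem}
\begin{proof}
Let $\xi^k=u^0-u^k$ and $T_k=\max_{j\le k}\xi_n^j$. From $\Phi(u^k)\le h$ we get
\[
T_k\le1+\sqrt n<n,\qquad u_i^k\ge-1/h .
\]
In particular $u_n^k>0$ for all $k$. We claim that
\begin{equation}\label{same}
u_i^0>T_k\quad\Longrightarrow\quad \xi_i^j=\xi_n^j\ \text{ for all }j\le k .
\end{equation}
This is clear for $k=0$. Assume it for $k$, let $u_i^0>T_{k+1}$, and put $d=u^{k+1}-u^k$. Both $i$ and $n$ are in the working set, and $u^k-c$ has equal entries at these indices. By Lemma \ref{lem:orth}, $B_k(e_i-e_n)=\gamma(e_i-e_n)$. Subtracting the optimality conditions for the two coordinates gives $\gamma(d_i-d_n)=\nu$, where $\nu\ge0$, and $\nu=0$ if $u_i^{k+1}>0$. Hence $u_i^{k+1}\ge u_i^0-\xi_n^{k+1}>0$. So $\nu=0$ and $d_i=d_n$, which proves \eqref{same}.

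Let $\bar T_k=\min\{T_k,1\}$ and $a_k=\bar T_{k+1}-\bar T_k$, and suppose that $a_k>0$. Consider the indices $i\le h$ with $i/h>T_k$. By \eqref{same}, the vectors $(e_i-e_{i+h})/\sqrt2$ are orthonormal eigenvectors of $B_k$ with eigenvalue $\gamma$. Also
\[
d_i-d_{i+h}=\xi_n^{k+1}-\xi_i^{k+1}\ge\bar T_{k+1}-(i+1)/h .
\]
The smallest of these indices has $i/h\le T_k+1/h$. Therefore
\[
d^\top B_kd\ \ge\ \frac\gamma2\sum_{l\ge0}\Big(a_k-\frac{2+l}h\Big)_+^2\ \ge\ \frac{\gamma h}{6}\Big(a_k-\frac2h\Big)_+^3 .
\]
An exact solve lowers the model, and hence $F$, by at least $\frac12d^\top B_kd$. The total decrease is at most $h$, so $\sum_k(a_k-2/h)_+^3\le12/\gamma$. By H\"older's inequality,
\[
\bar T_N\le\frac{2N}h+\Big(\frac{12N^2}\gamma\Big)^{1/3}\le\frac18+\Big(\frac3{64}\Big)^{1/3}<\frac12 .
\]
Each of the last $h$ coordinates is thus at least $\frac12$ away from its optimal value $c_i$. Since $\Phi$ is separable, $F(x^N)-F^*\ge h/8$.
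\end{proof}

\subsection{Complexity in terms of coordinate descent steps}\label{sec:cd}
Now let each subproblem be treated as in \cite{ST}, by exact minimizations along single coordinates, starting from $x^k$. The order of the coordinates is arbitrary, so the next bound holds for every outcome of randomized coordinate descent.

\begin{theorem}\label{th:cd}
Let $m$ be finite, $n\ge m\gamma$, $c=\one$ and $x^0=0$. Suppose that each subproblem receives at least $n$ coordinate steps. If the first $N$ iterations use $T\le n\gamma/32$ coordinate steps in total, then
\[
F(x^N)-F^*\ge\tfrac18\,(F(x^0)-F^*).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:orth}, the matrix $\gamma I-B_k$ is positive semidefinite, has rank at most $m$, and has trace at most $m\gamma$. So at most $2m$ diagonal entries of $B_k$ are below $\gamma/2$. Since $N\le\gamma/32$, there is a set $J$ of at least $n-2mN\ge n/2$ indices with $(B_k)_{ii}\ge\gamma/2$ for all $i\in J$ and $k<N$.

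A coordinate step of length $\ell$ at an index in $J$ lowers the model by at least $\gamma\ell^2/4$. By Lemma \ref{lem:orth}(iii), all model decreases add up to at most $n/2$. The Cauchy--Schwarz inequality now gives
\[
\sum_{i\in J}|u_i^N|\le\sqrt{2nT/\gamma}\le n/4 .
\]
Consequently
\[
F(x^N)-F^*\ge\frac12\sum_{i\in J}(1-u_i^N)^2\ge\frac{(|J|-n/4)^2}{2|J|}\ge\frac n{16}. \qedhere
\]
\end{proof}

\begin{remark}
In this example the working set has exactly $n$ elements and $\|x^0-x^*\|^2=n$. Reaching an error below $\epsilon=n/16$ thus takes $\Omega(L\|x^0-x^*\|^2/\epsilon)$ passes. The factor $1/\epsilon$ in the $O(\epsilon^{-1}\log\epsilon^{-1})$ count of inner iterations in \cite{ST} is therefore needed for LHAC itself. Its schedule of $1+\lfloor k/m\rfloor$ passes uses at most $N+N^2/(2m)$ passes in $N$ iterations. So it needs more than $\min\{\gamma/64,\sqrt{m\gamma/32}\}$ iterations on this problem.
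\end{remark}

\begin{remark}\label{rem:fix}
The slowdown in this section is caused by the scaling rule alone. Suppose that, in the spirit of \cite{CRZ}, $\gamma_k$ is computed only from the entries of $t$ in the working set that produced the step. Then on \eqref{design} we get $\gamma_k=1$ and $B_k=I$ for $k\ge1$, and the model agrees with $F$ on $\{z=0\}$. Exact solves reach the solution in two iterations. Coordinate descent reaches it as soon as every coordinate has been visited once after the first iteration. We do not claim that this change improves the worst-case rate in general.
\end{remark}

\section{Conclusion}
The $O(1/k)$ rate of \cite{ST} is the true worst-case rate of the proximal L-BFGS method. A larger fixed memory, exact subproblem solutions, an exact line search and a quadratic smooth term do not improve its order, even in combination. On sparse problems, the standard scaling can also make the cost depend on columns that never enter the working set.

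Two questions remain open. For the Lasso with exact solves and no rejected steps, we have proved only an $\Omega(\sqrt L)$ bound on the number of iterations, and we do not know whether $\Omega(L)$ holds for every memory. We also do not know whether the factor $m$ in Lemma \ref{lem:upper} is necessary, that is, whether more memory can make the worst case worse.

\end{document}
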